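\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\se}{{\mathfrak{se}_2(3)}}

\title{\LARGE \bf Preintegrating $N$ Irregular IMU Samples with Drift Order $N\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preintegration formulas for an inertial measurement unit (IMU) are exact in continuous time, but must be evaluated from samples. The resulting drift is known as coning, sculling and scrolling error. We ask how fast it can decay with the step $H$ when each update reads $N$ noise free samples of a smooth motion. The classical benchmark is $H^{2N}$, the order of Gauss quadrature. We show that any $N\ge3$ instants that are not equally spaced allow order $2N+2$, and that almost all instants allow order $(1-o(1))N\ln N$. This holds for attitude, velocity and position, at any amplitude, up to an $O(H^2)$ offset that does not accumulate and vanishes when the inputs are steady. For rate samples the growth is optimal: an algorithm that treats rotation about a fixed axis by a linear quadrature rule has order at most $(4+o(1))N\ln N$. For arbitrary smooth algorithms, using rates or increments, the order is at most $N^{1+o(1)}$. The error constants depend on the instants and are not estimated.
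\end{abstract}

Preintegration \cite{lupton,forster} condenses the IMU outputs between two key frames into one factor that does not depend on the state. Building on the group $SE_2(3)$ and the log-linear property \cite{bb17}, Barrau and Bonnabel \cite{bb20} showed that this involves no approximation for known biases and constant gravity, even on a rotating Earth, see also \cite{brossard}. One approximation is left in their framework (Remark 2 of \cite{bb20}). The factor solves a differential equation driven by continuous signals, whereas an IMU delivers samples. As rotations do not commute, the small errors made at each step can rectify into a drift.

Reducing this drift is a central problem of strapdown navigation \cite{bortz,savage}, where algorithms are classified by the number $N$ of samples that enter one update. The algorithms of Miller and his successors \cite{miller,ignagni,park} reach order $2N$ on a pure coning motion, to leading order in the cone angle. Methods that fit a polynomial to the samples \cite{wu,christian} cover general motions, with an accuracy limited by the fit. In numerical analysis, Magnus type integrators reach order $2N$ for all smooth inputs by sampling at Gauss nodes \cite{in99,bcor,bci}. To our knowledge no higher order has been reported, and there is a reason to expect none. If rates are sampled at times $\alpha_1H,\dots,\alpha_NH$, then a rotation about a fixed axis at rate $\prod_j(t-\alpha_jH)^2$ goes unseen, although it turns the body by a nonzero multiple of $H^{2N+1}$ during $[0,H]$.

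This argument limits the accuracy of one factor. In this paper we show that a \emph{product} of factors obeys a different law. The main results, all for smooth noise free inputs and $H\to0$, are these:
\begin{itemize}
\item For almost every choice of $N$ instants, there is an $N$-sample update whose drift has order $(1-o(1))N\ln N$ on every motion, whether the IMU outputs rates or increments (Theorem \ref{th:main});
\item For rate samples this is optimal within a factor $4+o(1)$, over all instants and all smooth algorithms that integrate fixed axis rotations linearly (Theorem \ref{th:upper});
\item No smooth algorithm, with either type of sample, exceeds order $N^{1+o(1)}$, even if only attitude is required (Theorem \ref{th:general}).
\end{itemize}
The gain does not require large $N$: three unequally spaced samples already give order eight, against six at the Gauss nodes (Proposition \ref{pr:small}).

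Several ingredients are borrowed. Measuring order up to a change of variables is Butcher's idea of effective order \cite{butcher}, developed as processing in e.g.\ \cite{bcm}. That irregular positions offer many more differences than regular ones is the principle of sparse antenna arrays \cite{moffet}. Our choice of instants adapts the random universal sets of Alon, Bukh and Sudakov \cite{abs}, and our upper bounds end with Stroud's argument for cubature formulas \cite{stroud}. The new step is to link the drift, at all degrees of nonlinearity, to shift-invariant polynomials that vanish on a grid.

Section \ref{s1} recalls the exact factors and defines the drift order. Section \ref{s2} builds an algorithm from an algebraic condition on the instants. Section \ref{s3} finds instants that satisfy it, and Section \ref{s4} proves the upper bounds.

\section{A Lie group model for sampled preintegration}\label{s1}

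\subsection{Preliminary: the Exact Factors}

Let $\omega_t,a_t\in\RR^3$ be the angular velocity and the specific acceleration in the body frame. Consider the $5\times5$ matrices
$$
\bU_t=\begin{pmatrix}(\omega_t)_\times&a_t&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
\bD=\begin{pmatrix}0_3&0&0\\0&0&1\\0&0&0\end{pmatrix},\qquad u(t)=\bU_t+\bD,
$$
and let $\bZ(s,t)$ solve
\begin{equation}\label{eq:Z}
\frac{\partial}{\partial t}\bZ(s,t)=\bZ(s,t)u(t),\quad \bZ(s,s)=I,\qquad
\bZ(s,t)=\begin{pmatrix}\bR&\bV&\bX\\0&1&t-s\\0&0&1\end{pmatrix}.
\end{equation}
The blocks $\bR\in SO(3)$ and $\bV,\bX\in\RR^3$ are the preintegrated attitude, velocity and position. Matrices of this shape form the Galilean group, see e.g.\ \cite{delama}. Those with zero time entry form $SE_2(3)$, whose Lie algebra $\se$ contains $\bU_t$ and all brackets of the Galilean algebra.

By Propositions 2 and 3 of \cite{bb20}, the extended pose $\bT_t\in SE_2(3)$ of the IMU satisfies
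\begin{equation}\label{eq:bb}
\bT_t=\Gamma_t\,e^{-t\bD}\,\bT_0\,\bZ(0,t),
\end{equation}
where $\Gamma_t\in SE_2(3)$ depends only on $t$, on the constant gravity vector and on the Earth rate $\Omega$. On a rotating Earth, the velocity stored in $\bT_t$ is augmented by $\Omega_\times$ times the position. In both cases all that remains is to compute $\bZ$.

\subsection{Sampled Algorithms and their Drift}

Fix a set $A=\{\alpha_1,\dots,\alpha_N\}$ of $N\ge2$ distinct reals, called the \emph{instants}, and a number $\delta\ge0$. The update over $[t,t+H]$ reads the samples
\begin{equation}\label{eq:y}
y_j(t)=H\int_0^1\bU_{t+(\alpha_j+\delta s)H}\,ds,\qquad j=1,\dots,N.
\end{equation}
Up to a scale factor these are \emph{rate samples} if $\delta=0$, and \emph{increments} over windows of length $\delta H$ if $\delta>0$. If all the windows lie inside the step, different factors use disjoint data. If the $\alpha_j$ are integers and $\delta\in\{0,1\}$, the IMU is an ordinary one with period $H$, and each update picks $N$ of its outputs. In every case $N$ counts all the samples an update reads, including those it shares with other updates.

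\begin{dfn}[Algorithm]
An $N$-sample algorithm is a smooth map $\bB(H,y_1,\dots,y_N)$ from a neighborhood of the origin to the Galilean group, with $\bB(H,0)=e^{H\bD}$. We write $\bB(t)=\bB(H,y_1(t),\dots,y_N(t))$ and $\bB_n=\bB(nH)$.
\end{dfn}

We measure drift by the error that is left when a maneuver is over.

\begin{dfn}[Drift order]\label{df:order}
An algorithm has drift order $p\in\NN$ if there is $r$ such that, for every $K$,
$$
\bB_0\bB_1\cdots\bB_{n-1}-\bZ(0,nH)=O(H^p),\qquad n=\lceil3/H\rceil,\quad H\to0,
$$
uniformly over the smooth inputs $\bU$ supported in $[1,2]$ with $\|\bU\|_{C^r}\le K$.
\end{dfn}

The upper bounds will use only this weak requirement. The algorithms we construct satisfy stronger estimates, valid over any horizon and for motions that never stop (Proposition \ref{pr:long}).

\section{Removing drift by conjugation}\label{s2}

\subsection{A Condition on the Instants}

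An error term that is a time derivative telescopes from step to step, and causes no drift. Hence, as far as drift is concerned, a bracket of $k$ samples can be replaced with any time shift of itself. Only the relative positions of the $k$ instants matter, which motivates the following notion. A real polynomial $F(t_1,\dots,t_k)$ is \emph{shift-invariant} if $F(t_1+s,\dots,t_k+s)$ does not depend on $s$.

\begin{dfn}[Determining sets]
The set $A$ is $p$-determining if, for $1\le k\le p$, every shift-invariant polynomial in $k$ variables, of degree at most $p-k$, that vanishes on $A^k$ is zero, with one exception: for $k=3$ it may be antisymmetric. It is strictly $p$-determining if the exception is not needed.
\end{dfn}

A \emph{Lie polynomial} is a finite linear combination of its arguments and of their iterated brackets.

\begin{prop}[Conjugation to the exact factor]\label{pr:conj}
Let $A$ be $p$-determining and $\delta\ge0$. There are Lie polynomials $b$ and $\gamma$, depending only on $A,\delta,p$, such that the algorithm
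$\bB=\exp b(y_1+H\bD,\dots,y_N+H\bD)$ and the matrix
$$\bP(t)=\exp\gamma\big(Hu(t),H^2u'(t),\dots,H^pu^{(p-1)}(t)\big)$$
satisfy, for small $H$ and all smooth inputs with $\|\bU\|_{C^{2p}}\le K$,
\begin{equation}\label{eq:conj}
\boxed{\bP(t)\,\bB(t)\,\bP(t+H)^{-1}=\bZ(t,t+H)\exp(\xi),\qquad\|\xi\|\le CH^{p+1}.}
\end{equation}
Here $\xi\in\se$ and $C=C(A,\delta,p,K)$. Moreover $\bP(t)\in SE_2(3)$, $\|\bP(t)-I\|\le CH^2$, and $\bP(t)=I$ if $\bU$ is constant near $t$.
\end{prop}

\paragraph{Proof}
Let $\mathfrak L$ be the algebra of formal Lie series in free letters $u_0,u_1,\dots$ The \emph{degree} of a bracket is its number of letters. Its \emph{weight} is obtained by counting $u_j$ as $j+1$. Let $\partial$ be the derivation with $\partial u_j=u_{j+1}$. Under the substitution $u_j=H^{j+1}u^{(j)}(t)$, the weight is the power of $H$, and $e^\partial$ is the Taylor expansion of the shift $t\mapsto t+H$. The expansion of $y_j+H\bD$ is
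$$
Y_j=e^{\alpha_j\partial}m(\partial)u_0,\qquad m(x)=\int_0^1e^{\delta sx}ds .
$$
By the Magnus expansion \cite{bcor}, that of $\log\bZ(t,t+H)$ is an element $M\in\mathfrak L$, whose part of degree one is $M_1=\frac{e^\partial-1}{\partial}u_0$. We construct $b$ and $\gamma$ degree by degree so that
$$
E=\log\big(e^{-M}\,e^{\gamma}\,e^{b(Y)}\,e^{-e^\partial\gamma}\big)\in\mathfrak L
$$
has no term of weight at most $p$. By the Baker--Campbell--Hausdorff formula, adding terms $b_k,\gamma_k$ of degree $k$ to $b,\gamma$ leaves the parts of $E$ of degree less than $k$ unchanged, and adds
\begin{equation}\label{eq:change}
b_k(Y)+(1-e^\partial)\gamma_k
\end{equation}
to its part of degree $k$. Also, $1-e^\partial$ is $\partial$ times an invertible power series in $\partial$, so these two operators have the same range.

\emph{Degree one.} Choose $c_j$ with $\sum c_j=1$ and $\sum c_j(\alpha_j+\delta/2)=1/2$, and let $b_1(Y)=\sum c_jY_j$. Then $b_1(Y)-M_1$ is a linear series in $u_2,u_3,\dots$ It is therefore cancelled by a linear series $\gamma_1$ in $u_1,u_2,\dots$

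\emph{Degree $k$, for $2\le k\le p$.} Define a linear map $\beta$ on power series in commuting variables $x_1,\dots,x_k$ by
$$
\beta(x_1^{n_1}\cdots x_k^{n_k})=[u_{n_1},[u_{n_2},\dots,[u_{n_{k-1}},u_{n_k}]\dots]].
$$
It is onto the part of $\mathfrak L$ of degree $k$, and sends monomials of degree $n$ to weight $n+k$. With $\Sigma=x_1+\dots+x_k$ and $\mu=m(x_1)\cdots m(x_k)$ we have
$$
\beta(\Sigma f)=\partial\beta(f),\qquad
\beta\big(\mu\,e^{\alpha_{j_1}x_1+\dots+\alpha_{j_k}x_k}\big)=[Y_{j_1},[Y_{j_2},\dots,[Y_{j_{k-1}},Y_{j_k}]\dots]].
$$
For $k=3$, $\beta$ vanishes on antisymmetric series by the Jacobi identity. As $\mu$ is symmetric and invertible, \eqref{eq:change} can cancel all terms of degree $k$ and weight at most $p$, provided that the following series span all series modulo terms of degree greater than $p-k$:
\begin{center}
the $e^{\alpha\cdot x}$ for $\alpha\in A^k$; \ the multiples of $\Sigma$; \ if $k=3$, the antisymmetric series.
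\end{center}
A linear form on the truncated series can be written $f\mapsto(F(\partial_{x_1},\dots,\partial_{x_k})f)(0)$, where $F$ is a polynomial of degree at most $p-k$. It kills $e^{\alpha\cdot x}$ if and only if $F(\alpha)=0$. It kills the multiples of $\Sigma$ if and only if $\sum_i\partial F/\partial t_i=0$, that is, $F$ is shift-invariant. So if it kills the whole list, either $F=0$, or $k=3$ and $F$ is antisymmetric. In the latter case it kills $f=F(x)$. Its value there is a sum of the squared coefficients of $F$ with positive weights, so again $F=0$. This proves the spanning property.

Terms of degree greater than $p$ have weight greater than $p$, so we may stop at $k=p$. We may also discard the terms of $\gamma$ of weight greater than $p$. The matrices $\bP(t)\bB(t)\bP(t+H)^{-1}$ and $\bZ(t,t+H)$ now have the same Taylor polynomial of degree $p$ in $H$. Their derivatives of order $p+1$ in $H$ are bounded in terms of $K$, which gives \eqref{eq:conj}.

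Finally, $\sum c_j=1$ implies that $\bB(H,0)=e^{H\bD}$ and that $\bB$ has time entry $H$. Every term of $\gamma$ contains a letter $u_j$ with $j\ge1$. It thus has weight at least two, takes its values in $\se$, and vanishes for constant inputs. The remaining assertions follow. $\blacksquare$

\medskip
The construction is effective, as it amounts to solving one linear system per degree, offline.

\subsection{Propagation over Long Horizons}

\begin{prop}[Error accumulation]\label{pr:long}
In the setting of Proposition \ref{pr:conj}, let $t=nH$ with $n\ge1$ arbitrary. The attitude, velocity and position blocks of $\bP(0)\bB_0\cdots\bB_{n-1}\bP(t)^{-1}-\bZ(0,t)$ are bounded respectively by
$$
Ct\,H^p,\qquad Ct(1+t)\,H^p,\qquad Ct(1+t)^2H^p,
$$
with $C$ independent of $n$ and $H$. In particular the algorithm has drift order $p$.
\end{prop}

\paragraph{Proof}
The first matrix is the product of the left-hand sides of \eqref{eq:conj} at times $0,H,\dots,(n-1)H$. Each of these factors has time entry $H$, has velocity and position blocks of size $O(H)$, and is within $O(H^{p+1})$ of the exact factor. Multiplying on the right by a factor with blocks $(\bR',\bV',\bX')$ maps $(\bR,\bV,\bX)$ to $(\bR\bR',\bV+\bR\bV',\bX+H\bV+\bR\bX')$. As rotations preserve norms, the three errors $e_R,e_V,e_X$ increase in one step by at most
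$$
CH^{p+1},\qquad CHe_R+CH^{p+1},\qquad He_V+CHe_R+CH^{p+1}.
$$
Summation gives the bounds. For the inputs of Definition \ref{df:order} we have $\bP(0)=\bP(nH)=I$. $\blacksquare$

\begin{rem}
By \eqref{eq:bb} and \eqref{eq:conj}, the poses $\tilde\bT_n=\bT_{nH}\bP(nH)$ satisfy
$$\tilde\bT_{n+1}=\Gamma_He^{-H\bD}\,\tilde\bT_n\bB_n\exp(\eta_n),\qquad\eta_n=O(H^{p+1}),$$
on a flat or rotating Earth. This is the discrete model of \cite{bb20}, with a very small noise, for a frame that stays within $O(H^2)$ of the IMU. The offset $\bP$ plays no role in the updates. It is needed only if order $p$ is wanted for a pose in the middle of a maneuver.
\end{rem}

\section{Irregular sampling beats the Gauss order}\label{s3}

\subsection{Any Irregularity Gains Two Orders}

\begin{prop}[Order $2N+2$]\label{pr:small}
If $N\ge3$ and $A$ is not an arithmetic progression, then $A$ is $(2N+2)$-determining. Hence drift order $2N+2$ is attained, for every $\delta\ge0$.
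\end{prop}

\paragraph{Proof}
Let $F\ne0$ be shift-invariant, of degree $n\le2N-1$, and zero on $A^k$. We claim that $n=2N-1$, and that the top homogeneous part $F^*$ of $F$ is a linear combination of the $(t_i-t_j)^{2N-1}$.

A polynomial cannot vanish on $A^k$ if one of its monomials of top degree has all its exponents less than $N$ (Theorem 1.2 of \cite{alon}). So each monomial of $F^*$ has exactly one exponent at least $N$, and $F^*=\sum F_i$ with $F_i$ divisible by $t_i^N$. Let $\nabla=\sum\partial/\partial t_i$. Then $\sum\nabla F_i=0$, and $\nabla F_i$ is divisible by $t_i^{N-1}$ and homogeneous of degree $n-1$. The only monomial that $\nabla F_i$ and $\nabla F_j$ can share is $(t_it_j)^{N-1}$. Therefore
$$\nabla F_i=\sum_{j\ne i}c_{ij}(t_it_j)^{N-1},\qquad c_{ij}=-c_{ji},$$
and all the $c_{ij}$ vanish if $n<2N-1$. A shift-invariant multiple of $t_i$ is zero, so the $c_{ij}$ determine $F^*$. The same decomposition applies to $(t_i-t_j)^{2N-1}$, for which $c_{ij}=-c_{ji}\neq0$ and the other coefficients are zero. The claim follows.

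Now take $p=2N+2$. The case $k=1$ is trivial, and the claim settles $k\ge4$.

Order the $\alpha_j$ increasingly. If the $\alpha_j-\alpha_1$ were the only positive differences, we would have $\alpha_j-\alpha_2=\alpha_{j-1}-\alpha_1$ for all $j\ge3$, and $A$ would be a progression. So $A-A$ has at least $2N+1$ elements. For $k=2$, $F$ is a polynomial in $t_1-t_2$ of degree at most $2N$ that vanishes on $A-A$, hence $F=0$.

For $k=3$, the same argument shows that $F$, and thus $F^*$, vanishes on each plane $t_i=t_j$. By the claim, $F^*$ is then a multiple of
$$(t_1-t_2)^{2N-1}+(t_2-t_3)^{2N-1}+(t_3-t_1)^{2N-1},$$
which is antisymmetric. For a transposition $\pi$ of the variables, $F+F\circ\pi$ thus has degree at most $2N-2$, and is zero by the claim. So $F$ is antisymmetric. $\blacksquare$

\subsection{Almost All Instants Give Order $N\ln N$}

We look for a small set that contains a translate of every tuple of nonnegative integers with bounded sum. The argument follows the proof of Theorem 1.2 in \cite{abs}, which deals with tuples of a given length. An exponentially decreasing density lets us treat all lengths at once.

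\begin{prop}[A universal set of instants]\label{pr:univ}
Let $0<\eta<1$, let $N$ be large enough, and let $d=\lfloor(1-\eta)^2N\ln N\rfloor$. There is a set $A$ of $N$ integers in $[0,N\ln N]$ with the following property. For every $k$ and all nonnegative integers $n_1,\dots,n_k$ with $\sum n_i\le d$, there is an integer $s$ such that $n_i+s\in A$ for all $i$.
\end{prop}

\paragraph{Proof}
Let $\lambda=(1-\eta)N$ and $S=\lfloor N/\ln N\rfloor$. Put each integer $x\in[0,d+S]$ in $A$ independently, with probability $\min(1,e^{-(x-2S)/\lambda})$. The expected size of $A$ is at most $2S+1+\lambda\le(1-\eta/2)N$. By Markov's inequality, $|A|\le N$ with probability at least $\eta/2$.

Fix a tuple and consider the shifts $s\in\{0,\dots,S\}$. The entries $n_i\le S$ always land in $A$. Let $J$ be the set of values greater than $S$ taken by the tuple, so that $|J|\le d/S\le L:=\ln^2N$. For each $s$,
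$$
\Pr(J+s\subset A)\ge\prod_{n\in J}e^{-n/\lambda}\ge e^{-d/\lambda}\ge N^{\eta-1}.
$$
A translate of $J$ meets at most $L^2$ translates, itself included. So at least $S/L^2$ shifts give pairwise disjoint sets $J+s$, and hence independent events. The probability that they all fail is at most
$$
\exp(-N^{\eta-1}S/L^2)\le\exp\big(-N^\eta/(2\ln^5N)\big).
$$
There are at most $(d+1)^L=\exp(O(\ln^3N))$ possible sets $J$, so the probability that some tuple fails tends to zero. Thus some $A$ with $|A|\le N$ has the property. Since $N\le d+S\le N\ln N$ for large $N$, we can complete it to $N$ elements. $\blacksquare$

\begin{thm}[Order $N\ln N$ is attained]\label{th:main}
Let $0<\varepsilon<1$ and $N\ge N_0(\varepsilon)$. For all $(\alpha_1,\dots,\alpha_N)$ outside a proper algebraic subset of $\RR^N$, and all $\delta\ge0$, there is an $N$-sample algorithm with drift order
$$\boxed{p\ge(1-\varepsilon)N\ln N}$$
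that satisfies the conclusions of Propositions \ref{pr:conj} and \ref{pr:long}. The instants may also be chosen as integers in any interval of length $N\ln N+1$.
\end{thm}

\paragraph{Proof}
Take $A$ and $d$ from Proposition \ref{pr:univ} with $\eta=\varepsilon/3$, so that $d\ge(1-\varepsilon)N\ln N$ for large $N$. Let $F$ be shift-invariant, of degree at most $d$, and zero on $A^k$. For all $n\in\NN^k$ with $\sum n_i\le d$ we have $F(n)=F(n_1+s,\dots,n_k+s)=0$. So all forward differences of $F$ at the origin of total order at most $d$ vanish, and $F=0$ by Newton's interpolation formula. Thus $A$ is strictly $d$-determining, and so are its translates.

Being strictly $d$-determining means that $d$ evaluation matrices, whose entries are polynomials in the $\alpha_j$, have full column rank. For each of them choose a maximal minor that is nonzero at the set just found. The product of these minors is a nonzero polynomial on $\RR^N$. Wherever it does not vanish and the $\alpha_j$ are distinct, Propositions \ref{pr:conj} and \ref{pr:long} apply with $p=d$. $\blacksquare$

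\medskip
In particular, this order is available with all samples inside the step, at instants as close as we wish to a regular grid. It is also available with a standard periodic IMU, if each update reads $N$ well chosen outputs among roughly the last $N\ln N$.

\begin{rem}
The proof of \eqref{eq:conj} takes place in a free Lie algebra, so it applies to any linear system $\dot\bZ=\bZ u(t)$ with smooth matrix coefficients. In the terminology of \cite{butcher,bcm}, there are Magnus type integrators with $N$ evaluations of $u$ per step and effective order $(1-o(1))N\ln N$.
\end{rem}

\section{Limits on the drift order}\label{s4}

We now show that an algorithm of high drift order contains a cubature formula of high degree in many variables. Counting its nodes will bound the order.

\subsection{From Drift to Cubature}

We look only at the top left $4\times4$ block of the factors, which holds attitude and velocity. This block is multiplicative, and is not affected by $\bD$. Fix constant input directions $\bF_0,\dots,\bF_k$ and consider $\bU_t=\sum_{i=0}^k\epsilon_i\varphi_i(t)\bF_i$, where the $\varphi_i$ are smooth and supported in $[1.1,1.9]$. The \emph{mixed term} of a quantity is its derivative $\partial_{\epsilon_0}\cdots\partial_{\epsilon_k}$ at $\epsilon=0$.

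The mixed term of the exact factor is $\int\sigma(t_0,\dots,t_k)\prod_i\varphi_i(t_i)\,dt_i$, where $\sigma$ is the product of the $\bF_i$ in the order of increasing $t_i$. For rate samples, the Leibniz rule shows that the mixed term of $\bB_0\bB_1\cdots$ is
$$
H^{k+1}\sum_{n\in\ZZ^{k+1}}\ \sum_{a\in A^{k+1}}w_H(n,a)\prod_{i=0}^k\varphi_i\big((n_i+a_i)H\big).
$$
Here $n_i$ is the step that receives the derivative $\partial_{\epsilon_i}$. The matrix $w_H(n,a)$ depends on $n$ only through its \emph{pattern}, that is, the equalities and inequalities between the $n_i$.

Average the error over the time shifts of the input by amounts in $[0,H]$. These shifts do not change the exact block. The mixed term of the averaged error is
\begin{equation}\label{eq:mixed}
H^k\int\varphi_0(t)\,\Big\langle\hat\cK_H-\cK,\ s\mapsto\prod_{i=1}^k\varphi_i(t+Hs_i)\Big\rangle\,dt,
\end{equation}
where $\cK$ and $\hat\cK_H$ are the following distributions on $\RR^k$, with $[z]$ the Dirac mass at $z$:
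\begin{equation}\label{eq:kernels}
\cK=\sigma(0,s_1,\dots,s_k),\qquad
\hat\cK_H=\sum_{n:\,n_0=0}\ \sum_a w_H(n,a)\,\big[(n_i+a_i-a_0)_{1\le i\le k}\big].
\end{equation}

For increments we use instead the input $\sum\epsilon_i\varphi_i'(t)\bF_i$, whose samples are differences of values of the $\varphi_i$. Then \eqref{eq:mixed} and \eqref{eq:kernels} hold with three changes. The factor $H^k$ becomes $H^{-1}$. The set $A$ becomes $A\cup(A+\delta)$. Finally, after integration by parts, $\cK$ becomes $(-1)^{k+1}\partial_0\cdots\partial_k\sigma$, viewed as a distribution in the differences $s_i-s_0$.

\begin{prop}[Hidden cubature formula]\label{pr:cub}
Suppose that a given entry of the block has drift order $p$, and let $\cK,\hat\cK_H$ refer to this entry. Let $\Delta$ be a finite linear combination of integer translations of $\RR^k$. Assume that $\Delta\cK$ has compact support, and that $\Delta\hat\cK_H$ is supported in a finite set $\cS$ independent of $H$. Then $\langle\Delta\cK,F\rangle=0$ for every polynomial $F$ of degree less than $p-k$ that vanishes on $\cS$.
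\end{prop}

\paragraph{Proof}
Let $e_H(\epsilon)$ be the error for $\epsilon\in[-1,1]^{k+1}$, so that $\|e_H\|_{C^0}=O(H^p)$. There are $O(1/H)$ factors $\bB_n$. Each is $I+O(H)$ and has $\epsilon$-derivatives of size $O(H)$. Hence every norm $\|e_H\|_{C^r}$ stays bounded as $H\to0$. Take $r$ large in the interpolation inequality
$$\|e_H\|_{C^{k+1}}\le C\|e_H\|_{C^0}^{1-(k+1)/r}\|e_H\|_{C^r}^{(k+1)/r}.$$
It shows that the mixed term is $O(H^{p-1/2})$, uniformly for $\varphi_i$ in bounded sets of smooth functions.

We may therefore shift each $\varphi_i$ by a fixed multiple of $H$ in \eqref{eq:mixed} and take linear combinations. With $\Lambda_H=\Delta(\hat\cK_H-\cK)$ and the $\varphi_i$ supported in $[1.2,1.8]$, we get for both types of samples
$$
\int\varphi_0(t)\Big\langle\Lambda_H,\prod_{i\ge1}\varphi_i(t+Hs_i)\Big\rangle dt=O(H^{p-k-1/2}).
$$
Let $\chi$ be smooth, supported in $[1.4,1.6]$, with integral one. For a multi-index $\nu$, expand
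$$\chi(t)H^{|\nu|}s^\nu=\chi(t)\prod_i\big((t+Hs_i)-t\big)^{\nu_i}$$
by the binomial formula. For small $H$ and $s$ near the support of $\Lambda_H$, each term has the form $\varphi_0(t)\prod\varphi_i(t+Hs_i)$. Indeed we can take for $\varphi_0$ a monomial times $\chi$, and for the other $\varphi_i$ fixed functions that equal monomials on $[1.3,1.7]$. Hence $H^{|\nu|}\langle\Lambda_H,s^\nu\rangle=O(H^{p-k-1/2})$.

It follows that $\langle\Lambda_H,F\rangle\to0$ when $\deg F<p-k$. If $F$ vanishes on $\cS$, this quantity equals $-\langle\Delta\cK,F\rangle$ for all $H$, because $\Delta\hat\cK_H$ is a measure on $\cS$. $\blacksquare$

\medskip
Below, for $S\subset\{1,\dots,k\}$, we let $\tau_S$ be the translation by $-1$ of the coordinates in $S$, and $\tau_i=\tau_{\{i\}}$. We also use that a set of $m$ points of $\RR^k$ lies in the zero set of a nonzero polynomial of degree at most $q=\lceil(m\,k!)^{1/k}\rceil$, since $\binom{q+k}{k}>q^k/k!\ge m$.

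\subsection{The $N\ln N$ Barrier for Rate Samples}

Call an algorithm \emph{linear on a fixed axis} if there are weights $c_j$ with the following property. Whenever the gyro parts of the $y_j$ are $\theta_je_3$, the attitude update is the rotation about $e_3$ by the angle $\sum c_j\theta_j$, whatever the accelerometer samples. Nothing is assumed about the velocity and position updates. As cross products of parallel vectors vanish, this holds for the classical coning algorithms, for Magnus integrators, and for the algorithms of Section \ref{s2}.

\begin{thm}[Order $N\ln N$ is optimal]\label{th:upper}
If an algorithm reads $N$ rate samples at arbitrary instants, is linear on a fixed axis, and has drift order $p$, then $p\le2\lceil2N(N\,k!)^{1/k}\rceil+k$ for every $k\ge1$. In particular, as $N\to\infty$,
$$\boxed{p\le(4+o(1))N\ln N.}$$
\end{thm}

\paragraph{Proof}
Let $\bF_0$ be a unit acceleration along $e_1$, and let $\bF_1=\dots=\bF_k$ be a unit angular velocity about $e_3$. Identify the horizontal velocity with a complex number. Then $\cK$ equals $\mathrm i^k$ where all the $s_i$ are negative, and zero elsewhere. With $\Delta=\prod_i(1-\tau_i)$, the function $\Delta\cK$ is $\mathrm i^k$ times the indicator of $[-1,0]^k$.

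The computed horizontal velocity is $\sum_ne^{\mathrm i\Theta_n}v_n$. Here $v_n$ depends only on the samples of step $n$, and $\Theta_n$ is the sum of $\sum_jc_j\theta_j$ over the earlier steps. The derivative $\partial_{\epsilon_0}$ must fall on $v_n$. Each other derivative falls either on $v_n$, or on $\Theta_n$, where it produces a factor $\mathrm ic_j$ whichever earlier step is involved. So for $n_0=0$, the weight $w_H(n,a)$ is, as a function of each $n_i$, constant for $n_i<0$ and zero for $n_i>0$. Consequently $\Delta\hat\cK_H$ is supported on the points of \eqref{eq:kernels} with all $n_i\in\{-1,0\}$. There are at most $N(2N)^k$ of them.

Let $Q\ne0$ be a real polynomial of degree at most $q=\lceil2N(N\,k!)^{1/k}\rceil$ that vanishes on these points. Then $\langle\Delta\cK,Q^2\rangle\neq0$, so $2q\ge p-k$ by Proposition \ref{pr:cub}. For $k=\lceil\ln N\rceil$ we have $N^{1/k}\le e$ and $(k!)^{1/k}\sim k/e$, which gives the last assertion. $\blacksquare$

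\subsection{Arbitrary Algorithms}

\begin{thm}[General barrier]\label{th:general}
For every integer $\ell\ge1$ there is a constant $C_\ell$ such that every $N$-sample algorithm with drift order $p$, for any instants and any $\delta\ge0$, satisfies
$$p\le C_\ell\,N^{1+1/\ell}.$$
This remains true if order $p$ is required only of the attitude block.
\end{thm}

\paragraph{Proof}
We use only gyro inputs and the attitude block. Let $\bE_i=(e_i)_\times$. Take $k=\ell$ for rate samples, $k=2\ell+1$ for increments, and
$$\Delta=\prod_{\emptyset\ne S\subset\{1,\dots,k\}}(1-\tau_S).$$
All constants below depend only on $\ell$.

\emph{Step 1: supports.} The vectors $n$ with $n_0=0$ and a given pattern are parametrized by the gaps between their successive distinct values. Widening one gap by one unit moves, by $\pm1$, the set $S$ of indices that lie beyond this gap as seen from the index $0$. Distinct gaps give distinct sets $S$. The factor $1-\tau_S$ makes the sum over the corresponding gap telescope to a single term. So $\Delta\hat\cK_H$ is supported in the set $\cS$ of points of \eqref{eq:kernels} with all $|n_i|\le C$.

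Likewise, $\sigma(0,\cdot)$ is constant on each cone defined by a strict ordering of $0,s_1,\dots,s_k$. Such a cone is parametrized by its $k$ real gaps, and the corresponding factors $1-\tau_S$ reduce its indicator to that of a parallelepiped, up to sign. As $\Delta$ commutes with derivatives, $\Delta\cK$ has compact support for both types of samples.

\emph{Step 2: the exact kernel for rate samples.} Take $\bF_0=\bE_1$ and $\bF_i=\bE_3$ for $1\le i\le\ell$. Then $\cK$ is the function $\sigma_\ell(s)=\bE_3^{\,j}\bE_1\bE_3^{\,\ell-j}$, where $j$ is the number of negative $s_i$. We have
\begin{equation}\label{eq:cube}
\prod_{i=1}^\ell(1-\tau_i)\,\sigma_\ell=(\mathrm{ad}_{\bE_3}^{\,\ell}\bE_1)\,\mathbf 1_{[-1,0]^\ell},\qquad \mathrm{ad}_{\bE_3}^{\,\ell}\bE_1\ne0.
\end{equation}
Combinations of integer translations form a ring of Laurent polynomials, which has no zero divisors. By \eqref{eq:cube}, any nonzero multiple of $\prod(1-\tau_i)$ in this ring maps $\sigma_\ell$ to a function that is a nonzero constant on some open unit cube. This applies to $\Delta$.

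\emph{Step 3: the exact kernel for increments.} Label the $2\ell+2$ indices $0,0',1,1',\dots,\ell,\ell'$. Take $(\bF_0,\bF_{0'})=(\bE_2,\bE_3)$ and $(\bF_i,\bF_{i'})=(\bE_1,\bE_2)$ for $i\ge1$. The brackets of these pairs are $\bE_1$ and $\bE_3$. On $\RR^k$ use the coordinates $s=(s_1,\dots,s_\ell)$ and $d=(s_{i'}-s_i)_{0\le i\le\ell}$, with $s_0=0$.

Near a point where one of the $2\ell+2$ times differs from all the others, $\sigma$ does not depend on that time, so $\cK=0$. Hence $\cK$ is supported on finitely many linear subspaces of dimension at most $\ell$, one of which is $\{d=0\}$. Near a point of $\{d=0\}$ where $0,s_1,\dots,s_\ell$ are distinct, $\sigma$ is the ordered product of the matrices $\bF_{i'}\bF_i+[\bF_i,\bF_{i'}]\mathbf 1_{d_i>0}$. There we thus have
$$\cK=\pm\sigma_\ell(s)\prod_{i=0}^\ell\delta_0'(d_i),$$
where $\delta_0'$ is the derivative of the Dirac mass at zero.

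Group the terms of $\Delta$ according to the vector $v$ by which they translate $d$, and let $\Delta_v$ be the resulting combination of translations of $s$. Some $\Delta_v$ is nonzero. It is divisible by $\prod_{i\ge1}(1-\tau_{\{i,i'\}})$, and $\tau_{\{i,i'\}}$ translates $s_i$ while fixing $d$. By Step 2, $\Delta_v\sigma_\ell$ is a nonzero constant on some open cube. The finitely many relevant translates of the other subspaces meet $\{d=v\}$ in sets of dimension less than $\ell$. So near a suitable point of $\{d=v\}$, $\Delta\cK$ is a nonzero constant times $\prod\delta_0'(d_i-v_i)$.

\emph{Step 4: localization.} Let $G=1$ for rate samples, and $G=\prod_i(d_i-v_i)$ for increments. After choosing a matrix entry and scaling it, $\Lambda=G\,\Delta\cK$ is a compactly supported distribution, of some finite order $\kappa$, that does not depend on the algorithm. In a ball with center $z^*$ and radius $\rho$, it coincides with the measure $ds$ on $\RR^\ell$, respectively on $\{d=v\}$.

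The projection of $\cS$ on the coordinates $s$ has at most $CN^{\ell+1}$ points. Let $Q(s)\neq0$ vanish on it and have degree at most $q$, where $1\le q\le CN^{1+1/\ell}$. Normalize $Q$ so that $\int Q^2ds=1$ over the ball of radius $\rho/4$ centered at the projection of $z^*$. Then $Q^2$ and its derivatives up to order $\kappa$ are bounded by $C^q$ near the support of $\Lambda$. This standard estimate follows by expanding $Q$ in products of Legendre polynomials on a small cube.

Let $W(z)=1-|z-z^*|^2/R^2$, where $R>\rho$ is so large that $W\ge1/2$ near the support of $\Lambda$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, supported in the ball of radius $\rho$ and equal to one on the ball of radius $\rho/2$. For any integer $m\ge1$,
\begin{align*}
\langle\Lambda,\psi\,Q^2W^{mq}\rangle&\ge\Big(1-\frac{\rho^2}{16R^2}\Big)^{mq},\\
|\langle\Lambda,(1-\psi)Q^2W^{mq}\rangle|&\le C^q(mq)^\kappa\Big(1-\frac{\rho^2}{4R^2}\Big)^{mq}.
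\end{align*}
For a large $m$ depending only on $\ell$, the first bound exceeds the second for all $q\ge1$. Thus $F=GQ^2W^{mq}$ vanishes on $\cS$ while $\langle\Delta\cK,F\rangle\ne0$. Proposition \ref{pr:cub} yields $p-k\le\deg F\le\ell+1+2(m+1)q$. $\blacksquare$

\section{Conclusion}

Gauss's bound $2N$ governs the error of a single preintegrated factor, but not the error that accumulates. For rate samples and algorithms that are linear on a fixed axis, the best drift order lies between $(1-o(1))N\ln N$ and $(4+o(1))N\ln N$, and almost all instants reach the lower value. For increments or unrestricted smooth algorithms, it lies between $(1-o(1))N\ln N$ and $N^{1+o(1)}$. Through the exact formulas of \cite{bb20}, the algorithms serve on a flat and on a rotating Earth alike.

We have not closed these two gaps. Nor have we bounded the coefficients of the algorithms, which may be large, especially for nearly regular instants. The step size at which the higher order pays off, and the sensitivity to sensor noise, remain to be determined.

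\end{document}
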